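\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}

\title{PCA by Determinant Optimization\\ can be Analyzed One Column at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) can be performed by maximizing the volume of the projected data. Hauser, Eftekhari and Matzinger proved that every local maximizer of this non-convex program is global and spans a leading singular subspace. We derive their theorem from one elementary identity, which gives the change in volume when a single column moves along a line. The proof computes no gradient or Hessian and treats repeated singular values in the same way as distinct ones. The identity also accounts for the local minimizers and saddle points of the program.
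\end{abstract}

\section{Introduction}

Consider a data matrix $A\in\R^{m\times n}$ that records $n$ features of $m$ items, and fix a target dimension $1\le p\le n$. Principal component analysis (PCA) \cite{pearson,hotelling} replaces $A$ by $AX$, with $X\in\R^{n\times p}$ chosen so that the reduced data stay as spread out as possible. We write $A^*$ for the transpose of $A$, $\R^{n\times p}_p$ for the open set of $n\times p$ matrices of rank $p$, and $\St(n,p)$ for the compact set of those with orthonormal columns. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $A^*A$. A \emph{$p$-leading right-singular factor} of $A$ is any $V_p\in\St(n,p)$ whose columns are eigenvectors of $A^*A$ for $\sigma_1^2,\dots,\sigma_p^2$. In applications $A$ is mean-centred, but we shall not need this.

The traditional measure of spread leads to the program
\begin{equation}\label{eq:trace}
\arg\max\{\tr(X^*A^*AX):\ X\in\St(n,p)\},
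\end{equation}
which $V_p$ solves by the Eckart-Young-Mirsky Theorem \cite{eckart,mirsky}. The orthonormality constraint in Program \eqref{eq:trace} is essential. It can be removed if spread is measured by volume, and that formulation is the subject of this paper.

\section{Main Result and Prior Art}

Hauser, Eftekhari and Matzinger \cite{hem} study the \emph{volume inflation function}
\[
g_d(X)=\frac{\det(X^*A^*AX)}{\det(X^*X)}
\]
and the associated program
\begin{equation}\label{eq:det}
\arg\max\{g_d(X):\ X\in\R^{n\times p}_p\}.
\end{equation}
Replacing $X$ by $X\Theta$ multiplies numerator and denominator by $\det(\Theta)^2$, so
\begin{equation}\label{eq:inv}
g_d(X\Theta)=g_d(X)\qquad\text{for every invertible }\Theta\in\R^{p\times p}.
\end{equation}
Our contribution is a short proof of their main theorem. Local maximizers are not required to be strict.

\begin{theorem}[{\cite[Theorem 2.1]{hem}}]\label{thm:main}
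Program \eqref{eq:det} has the following properties.
\begin{itemize}
\item[i)] Every $p$-leading right-singular factor of $A$ maximizes $g_d$ globally.
\item[ii)] If $\rank(A)\ge p$, every global maximizer has the same range as some $p$-leading right-singular factor of $A$.
\item[iii)] Every local maximizer is global.
\end{itemize}
\end{theorem}

In \cite{hem} the assumption $\rank(A)\ge p$ is made at the start of the proof. Section~\ref{sec:verify} shows that Part ii) fails without it.

Parts i) and ii) are classical, and Part iii) is due to \cite{hem}. The proof there computes the gradient of $\ln g_d$, classifies its zeros by means of the multiplicities of the singular values, and then tests each stationary point by rotating one column. Eftekhari and Hauser \cite{eh} gave a second proof, using derivatives of spectral functions, a classification of stationary points and the Hessian, and extended the result to other symmetric functions. Both proofs follow a standard plan in two stages: show that stationary points span invariant subspaces, then rule out the wrong subspaces by a separate second-order calculation. For this plan applied to related objectives, see \cite{baldi}, \cite{zyl} and \cite[Section 4.1]{ma}.

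We dispense with the first stage. In a suitable basis, the effect of moving one column can be written down exactly, whether or not the point is stationary. It is governed by a quadratic polynomial in the step length. At a local maximizer, the linear coefficient shows that our basis consists of singular vectors, and the quadratic coefficient shows that the leading ones come first. Since we construct the singular vectors rather than fix them in advance, multiplicities never enter. Nor do we use interlacing, the Cauchy-Binet formula or any result about Program \eqref{eq:trace}.

The individual ingredients are known. Up to scaling, our perturbation is the rotation that \cite[Theorem 3.5]{hem} applies at stationary points. Comparing the volumes of matrices that differ in one column is the basic device of local maximum volume pivoting \cite{gu,damle}. Recognizing singular vectors as an orthonormal basis with orthogonal images is the principle of the one-sided Jacobi method \cite{hestenes}.

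\section{Technical Details}\label{sec:details}

We begin by choosing a basis. Given $X\in\R^{n\times p}_p$, use the spectral theorem to diagonalize the quadratic form $x\mapsto\|Ax\|^2$ on $\range(X)$ and, separately, on $\range(X)^\perp$. This gives an orthonormal basis $x_1,\dots,x_n$ of $\R^n$ whose first $p$ vectors span $\range(X)$, and whose images $y_k=Ax_k$ satisfy
\begin{equation}\label{eq:orth}
y_k^*y_l=0\qquad\text{if } k<l\le p\ \text{ or }\ p<k<l.
\end{equation}
We have $[x_1,\dots,x_p]=X\Theta$ for an invertible $\Theta$. The map $Y\mapsto Y\Theta$ is a linear isomorphism that preserves ranges and, by \eqref{eq:inv}, preserves $g_d$. It therefore also preserves local maximizers, and we may assume from now on that $X=[x_1,\dots,x_p]$. Then $g_d(X)=\|y_1\|^2\cdots\|y_p\|^2$.

\begin{lemma}\label{lem:column}
Suppose that $g_d(X)>0$ and $i\le p<j$. Let $X(t)$ be the matrix $X$ with $x_i$ replaced by $x_i+tx_j$, and let $z_{ij}$ be the component of $y_j$ orthogonal to $H_i=\operatorname{span}\{y_k:\ k\le p,\ k\ne i\}$. Then, for all $t\in\R$,
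\begin{equation}\label{eq:key}
\frac{g_d(X(t))}{g_d(X)}
=\frac{\|y_i+tz_{ij}\|^2}{(1+t^2)\|y_i\|^2}
=1+\frac{2t\,y_i^*y_j+t^2\bigl(\|z_{ij}\|^2-\|y_i\|^2\bigr)}{(1+t^2)\|y_i\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
The columns of $X(t)$ are orthogonal, so $\det(X(t)^*X(t))=1+t^2$. Since $y_j-z_{ij}\in H_i$, subtracting multiples of the other columns of $AX(t)$ turns its $i$-th column into $y_i+tz_{ij}$ without changing its Gram determinant. The columns are now orthogonal, so this determinant is the product of their squared lengths. This gives the first equality. The second follows from $y_i^*z_{ij}=y_i^*y_j$, which holds because $y_i\perp H_i$.
\end{proof}

\begin{theorem}\label{thm:local}
If $\rank(A)\ge p$ and $X$ is a local maximizer of Program \eqref{eq:det}, then $\range(X)=\range(V_p)$ for some $p$-leading right-singular factor $V_p$ of $A$.
\end{theorem}

\begin{proof}
First, $g_d(X)>0$. Otherwise the nonnegative polynomial $Y\mapsto\det(Y^*A^*AY)$ would vanish near $X$, hence identically, contradicting $\rank(A)\ge p$.

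By local maximality, the last numerator in \eqref{eq:key} is nonpositive for all small $t$ of either sign. Therefore
\[
y_i^*y_j=0\quad\text{and}\quad\|z_{ij}\|\le\|y_i\|\qquad\text{for all } i\le p<j.
\]
The equalities and \eqref{eq:orth} say that $y_1,\dots,y_n$ are pairwise orthogonal. Thus $A^*A$ is diagonal in the basis $x_1,\dots,x_n$, with eigenvalues $\|y_k\|^2$, and moreover $z_{ij}=y_j$. The inequalities now say that the first $p$ eigenvalues are the largest. After reordering, $x_1,\dots,x_p$ form the required $V_p$.
\end{proof}

It remains to observe that a maximizer exists.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\rank(A)<p$, then $g_d\equiv0$ and Parts i) and iii) are trivial. Let $\rank(A)\ge p$. Part ii) is a special case of Theorem \ref{thm:local}. Every $V_p$ has the value $\sigma_1^2\cdots\sigma_p^2$, and by Theorem \ref{thm:local} and \eqref{eq:inv}, so does every local maximizer. Also by \eqref{eq:inv}, $g_d$ takes all its values on the compact set $\St(n,p)$, so it has a global maximizer. As this is one of the local maximizers, their common value is the global maximum. Parts i) and iii) follow.
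\end{proof}

\section{Verification and Extension of Results}\label{sec:verify}

Nothing in this section is needed for Theorem \ref{thm:main}. We first check the identity and the degenerate cases on examples that can be computed by hand. Let $e_k$ denote the standard basis vectors, and take
\[
A=\begin{bmatrix}2&0&a\\0&1&b\\0&0&c\end{bmatrix},\qquad X(t)=[e_1,\ e_2+te_3].
\]
Expanding the determinants directly gives
\[
g_d(X(t))=\frac{4\bigl(t^2a^2+(1+tb)^2+t^2c^2\bigr)-(2ta)^2}{1+t^2}
=4\,\frac{(1+tb)^2+t^2c^2}{1+t^2},
\]
in agreement with \eqref{eq:key}, where $z_{23}=(0,b,c)^*$. When $a=b=0$ and $c=1$, we have $\sigma_2=\sigma_3$ and the whole line consists of global maximizers.

To see that Part ii) needs the rank assumption, let $n=3$, $p=2$, and let $A$ have the two rows $\pm e_1^*$. Then $g_d\equiv0$, so $[e_2,e_3]$ is a global maximizer, whereas the range of every $V_2$ contains $e_1$. Zeros of $g_d$ need attention even when $\rank(A)\ge p$. For $A=\diag(1,1,0,0)$ and $p=2$, the numerator of $g_d(X)$ is the squared determinant of the top $2\times2$ block of $X$, and it vanishes to fourth order at $[e_3,e_4]$. No second-order test can show that this point is not a local maximizer. The polynomial argument in Theorem \ref{thm:local} covers all such points.

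Finally, the longer proofs in \cite{hem,eh} also describe the minimizers and saddle points. This description can be read off from the same identity.

\begin{corollary}
Let $X$ be a stationary point of $g_d$ with $g_d(X)>0$. If $X$ is not a global maximizer, then $g_d$ has a direction of positive curvature at $X$. If $X$ is not a global minimizer, then $g_d$ has a direction of negative curvature at $X$. Consequently, every local minimizer of $g_d$ is global.
\end{corollary}

\begin{proof}
Normalize $X$ as in Section \ref{sec:details}. Stationarity and \eqref{eq:key} give $y_i^*y_j=0$ for all $i\le p<j$. As before, the numbers $\|y_k\|^2$ are then the eigenvalues of $A^*A$, and $z_{ij}=y_j$. The second derivative of \eqref{eq:key} at $t=0$ is thus
\[
2\bigl(\|y_j\|^2/\|y_i\|^2-1\bigr).
\]
If this is never positive, then $g_d(X)=\sigma_1^2\cdots\sigma_p^2$ is the global maximum. If it is never negative, then $g_d(X)=\sigma_{n-p+1}^2\cdots\sigma_n^2$. In the latter case $\sigma_n^2>0$, so $g_d$ is positive everywhere. The same reasoning then applies to a global minimizer, which exists by compactness, and shows that it has the same value as $X$. The last claim follows because any zero of $g_d$ is a global minimizer.
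\end{proof}

\end{document}
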